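\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{The Distance from a Nearly Banded Matrix to a Banded One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Nullity Theorem, an invertible matrix is banded exactly when certain
submatrices of its inverse have low rank. We ask whether this survives small
errors, with the bandwidth $R$ kept fixed, for matrices indexed by sites of
$\Z^d$. For well conditioned matrices the question is to compare the distance
to the banded matrices with the largest norm of an off-band submatrix. In the
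plane their ratio is shown to be at most $C\log^4R$ for every convex band of
diameter at most $2R$, and it can be as large as $c\log R$ for the disc. For
the Euclidean ball in dimension $d\ge4$ it can be as large as $cR^{1/32}$.
Corresponding statements are derived for operators on function spaces.
Dimension three is left open.
\end{abstract}

\section{Introduction}
A submatrix of an invertible matrix $K$ vanishes exactly when the complementary
submatrix of $K^{-1}$ has a certain small rank. This is a case of the Nullity
Theorem, and it explains the structure of the inverse of a banded matrix.
Answering a question of Strang, Lang \cite{Lang} estimated the first extra
singular value that appears in $K^{-1}$ when the submatrix of $K$ is only
small. One motivation was a tight-binding Hamiltonian with weak long-range
hopping.

Such an estimate treats one submatrix at a time. A computation needs one banded
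matrix that accounts for all of them. Suppose that every relevant submatrix of
$K^{-1}$ passes its rank test up to a small error. Is $K^{-1}$ then close to
the inverse of a banded matrix of the \emph{same} bandwidth? The answer turns
out to depend on the dimension of the underlying lattice.

Let $X$ be indexed by finitely many sites of $\Z^d$. Call it \emph{banded} if
$X(x,y)=0$ whenever the Euclidean distance $|x-y|$ exceeds $R$. Write $X[A,B]$
for the submatrix with rows $A$ and columns $B$, and put
\[
\beta(X)=\max\{\|X[A,B]\|:\operatorname{dist}(A,B)>R\},\qquad
D(X)=\min\{\|X-Y\|:Y\text{ banded}\},
\]
in the operator norm. Clearly $\beta\le D$. Let $\kappa_d(R)$ be the least
constant for which $D\le\kappa_d(R)\beta$ holds for matrices of all sizes.
Section \ref{s:null} reduces our question to the size of this constant. We
prove, for $R\ge2$, that
\[
c\log R\le\kappa_2(R)\le C\log^4R,
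\qquad\qquad \kappa_d(R)\ge cR^{1/32}\quad(d\ge4).
\]
The planar upper bound holds uniformly for all convex bands of diameter at most
$2R$, and the entries may be operators. For comparison, a standard argument
gives $\kappa_1(R)\le13$.

For triangular matrices the identity $D=\beta$ is Arveson's distance formula
\cite{Arv}. For other patterns an inequality $D\le\kappa\beta$ is known as
hyperreflexivity, and no constant serves for all patterns \cite{DP,Lar}. For a
lattice band, averaging gives a constant polynomial in $R$; see
\cite[Section 3]{ELT} and Lemma \ref{far}. The theory of quasi-local operators
\cite{ST,SZ} provides banded approximations, but it allows the band to widen.
We know of no earlier subpolynomial upper bound for the disc, and of no earlier
power lower bound for a ball.

Both main proofs borrow from harmonic analysis. Yudin \cite{Yud} and Fournier
\cite{Fou2} proved $\ell^2$ estimates for Fourier coefficients lying exactly on
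a strictly convex curve, when the coefficients vanish on one side of it. Our
upper bound needs a matrix version that reaches every distance from the curve.
The contraction we use is a two-parameter relative of Fournier's construction
\cite{Fou1}, and the geometry is that of C\'ordoba's $L^4$ argument \cite{Cor}.
The lower bound uses wave packets in the spirit of Fefferman \cite{Fef}. Their
frequencies lie on a ruled quadric, a familiar obstruction in the
four-dimensional Kakeya problem \cite{GZ}.

Throughout, $c$ and $C$ are positive absolute constants, which may change from
line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ if both
$a\lesssim b$ and $b\lesssim a$.

\section{The nullity theorem}\label{s:null}
Let $K$ be an invertible $M\times M$ matrix. Let $A,B$ be disjoint nonempty
sets of indices, and put $s=M-|A|-|B|$. The Nullity Theorem \cite{Gus,SN} says
that
\[
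\operatorname{rank}K^{-1}[B^c,A^c]=s+\operatorname{rank}K[A,B].
\]
We need a version for singular values, which is a routine consequence of the QR
factorization.

\begin{lem}\label{null}
For $1\le j\le\min(|A|,|B|)$,
\[
\|K\|^{-2}\sigma_j(K[A,B])\le\sigma_{s+j}(K^{-1}[B^c,A^c])
\le\|K^{-1}\|^2\sigma_j(K[A,B]).
\]
\end{lem}
\begin{proof}
Write $K=UT$ with $U$ unitary and $T[B^c,B]=0$. Then
\[
K[A,B]=U[A,B]\,T[B,B],\qquad K^{-1}[B^c,A^c]=T[B^c,B^c]^{-1}U[A^c,B^c]^*.
\]
The two diagonal blocks of $T$ have their singular values between
$\|K^{-1}\|^{-1}$ and $\|K\|$. With $V=U[A^c,B]$ we have
$U[A,B]^*U[A,B]=I-V^*V$ and $U[A^c,B^c]U[A^c,B^c]^*=I-VV^*$. The second matrix
has the eigenvalues of the first and $s$ additional ones equal to $1$. Hence
$\sigma_{s+j}(U[A^c,B^c])=\sigma_j(U[A,B])$.
\end{proof}

For a matrix on lattice sites, define the \emph{rank defect} $\nu(K^{-1})$ to
be the maximum of $\sigma_{s+1}(K^{-1}[B^c,A^c])$ over all $A,B$ with
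$\operatorname{dist}(A,B)>R$. It vanishes exactly when $K$ is banded, and the
lemma gives
\begin{equation}\label{defect}
\|K\|^{-2}\beta(K)\le\nu(K^{-1})\le\|K^{-1}\|^2\beta(K).
\end{equation}
So it remains to compare $\beta$ with $D$.

\section{The main theorem}
It is convenient to consider any \emph{pattern}, that is, any division of the
matrix positions into allowed and forbidden ones. Then $\beta(X)$ is the
largest norm of a submatrix containing only forbidden positions. A
\emph{completion} of $X$ is a matrix that agrees with $X$ at the forbidden
positions, and $D(X)$ is the least norm of a completion. In this section
matrices are finite, but their entries may be operators between Hilbert spaces.

The first attempt is to discard the forbidden entries. This works far from the
band.

\begin{lem}\label{far}
Group the rows and the columns into cells indexed by $\Z^d$. Suppose that every
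allowed position lies in a block $(u,v)$ with $u-v$ in a finite set $E$. Then
the part of $X$ on the blocks with $u-v\notin E$ has norm at most
$e(|E|+1)\beta(X)$.
\end{lem}
\begin{proof}
Select the column cells independently with probability $p=1/(|E|+1)$. Select
the row cell $u$ if no column cell in $u-E$ was selected. The selected
submatrix is forbidden. A block with $u-v\in E$ is never selected, and every
other block is selected with probability $p(1-p)^{|E|}\ge p/e$. Now take the
expectation.
\end{proof}

With single sites as cells, the lemma gives $\kappa_d(R)\le C_dR^d$. For $d=1$,
take cells of $\lfloor R\rfloor$ consecutive sites and $E=\{-1,0,1\}$. The
diagonal blocks are allowed. The adjacent blocks carry triangular patterns, for
which $D=\beta$ \cite{Arv}. Thus $\kappa_1(R)\le4e+2<13$.

Near a curved boundary, discarding entries is expensive. The circular Dirichlet
kernel has $L^1$ norm of order $R^{1/2}$ \cite{Lif}, so the off-band part of a
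planar Toeplitz matrix of norm one can have norm of that order. We will instead
change the entries inside the band, in a nonlinear way.

Let $t=(t(i,j))$ be a real matrix with at most $N$ rows and $N$ columns, and
put $\ell=\log(2N)$. A \emph{rectangle} is a product of two intervals of
indices. Assume that $t$ is a \emph{Monge matrix}, which means that
\[
\mu([i',i]\times[j',j]):=t(i,j')+t(i',j)-t(i,j)-t(i',j')\ge0
\qquad(i'\le i,\ j'\le j).
\]
Note that $\mu$ of a rectangle is the sum of $\mu$ over its contiguous
$2\times2$ blocks. The forbidden positions will be those where $t>0$.

Given a base point $(p,q)$, write
\begin{equation}\label{gauge}
t(i,j)=a(i)+b(j)+m(i,j),\qquad a(i)=t(i,q),\quad b(j)=t(p,j)-t(p,q).
\end{equation}
Then $|m(i,j)|$ equals $\mu$ of the rectangle with opposite corners $(i,j)$ and
$(p,q)$, and $m(i,j)(i-p)(j-q)\le0$.

Call a rectangle \emph{$\delta$-small} if its $\mu$ is at most $\delta$. Let
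$\|X\|_\delta$ be the largest norm of $X$ on a $\delta$-small rectangle. We
write $\circ$ for the entrywise product, and apply functions to $t$ and $m$
entrywise. The \emph{multiplier norm} of $F$ is the norm of $X\mapsto X\circ F$.

\begin{lem}\label{small}
\begin{enumerate}
\item[(a)] A rectangle with $\mu\le r\delta$ splits by rows into at most $1+r$
rectangles that are $\delta$-small.
\item[(b)] On a $\delta$-small rectangle with the base point at a corner,
$e^{m/\delta}$ has multiplier norm at most $e$. If $g$ is smooth and supported
in $[0,3]$, then $g(t/\delta)$ has multiplier norm $\lesssim\|g\|_{C^3}$ there.
\item[(c)] On each of the four closed quadrants at any base point,
$\|X\circ e^{-|m|/\delta}\|\lesssim\ell\|X\|_\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Group the rows $i$ of $I\times J$ by the integer part of
$\mu([\min I,i]\times J)/\delta$.

(b) Up to sign, $m$ is a combination of indicators of rectangles, with
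nonnegative coefficients of sum $\mu$. So $e^{zm}$ has multiplier norm at most
$e^{|z|\mu}$. For real $\lambda\ne0$, split into at most $1+|\lambda|$
rectangles with $\mu\le\delta/|\lambda|$, and use \eqref{gauge} on each. This
bounds the multiplier norm of $e^{\ii\lambda t/\delta}$ by $e(1+|\lambda|)$.
Now use Fourier inversion and
$|\hat g(\lambda)|\lesssim\|g\|_{C^3}(1+|\lambda|)^{-3}$.

(c) We have $e^{-|m|/\delta}=\int_0^\infty e^{-r}1_{\{|m|\le r\delta\}}\,dr$.
In a quadrant, the set $\{|m|\le r\delta\}$ is a staircase anchored at the base
point, and every rectangle inside it has $\mu\le r\delta$. Remove the rectangle
spanned by the anchor and the end of the middle row. Two staircases remain.
They share no row or column, and each has at most half as many rows. Repeating
this, we partition the set into $O(\ell)$ families of rectangles, with disjoint
rows and disjoint columns within each family. By (a), the part of $X$ on the
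staircase has norm $\lesssim\ell(1+r)\|X\|_\delta$. Integrate in $r$.
\end{proof}

The next lemma is the main step. It replaces one layer of $X$, whose norm may
be very large, by a contraction. The weight $e^{t/\delta}$ expresses that the
change is small except on the allowed side.

\begin{lem}\label{layer}
Suppose that $X$ vanishes outside $\{\delta/2\le t\le2\delta\}$ and that
$\|X\|_\delta\le\epsilon\le c\ell^{-2}$. Then there is a matrix $Z$ with
\[
\|Z\|\le1,\qquad \|(Z-X)\circ e^{t/\delta}\|_\delta\lesssim\ell^5\epsilon^3 .
\]
\end{lem}
\begin{proof}
Rescale $t$ so that $\delta=1$. Let $\tau(k)$ equal $1$, $\frac12$, $0$ for
$k>0$, $k=0$, $k<0$ respectively.

\emph{The contraction.} For a vector $f$, consider the equations
\[
v(i,j)=\sum_{j'}\tau(j'-j)X(i,j')u(i,j'),\qquad
u(i,j)=f(j)-\sum_{i'}\tau(i-i')X(i',j)^*v(i',j).
\]
Eliminating $v$ gives $u=f-\mathcal Vu$. The operator $\mathcal V$ is block
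triangular with diagonal blocks $X(i,j)^*X(i,j)/4$, so its spectral radius is
less than one. Hence the Neumann series converges to a solution. Define
$(Zf)(i)=\sum_jX(i,j)u(i,j)$, and put $w(j)=\sum_iX(i,j)^*v(i,j)$. We use
$\tau(k)+\t(-k)=1$ first along rows and then along columns:
\begin{align*}
\|Zf\|^2&=2\operatorname{Re}\sum_{i,j}\langle v(i,j),X(i,j)u(i,j)\rangle\\
&=\sum_j\bigl(2\operatorname{Re}\langle w(j),f(j)\rangle-\|w(j)\|^2\bigr)
\le\|f\|^2 .
\end{align*}
The Neumann series gives $Z=\sum_{k\ge0}(-1)^kZ_k$, where $Z_0=X$ and
\begin{multline}\label{paths}
Z_k(i_{k+1},j_0)=\sum_{\substack{i_1,\dots,i_k\\ j_1,\dots,j_k}}
X(i_{k+1},j_k)X(i_k,j_k)^*X(i_k,j_{k-1})\cdots X(i_1,j_1)^*X(i_1,j_0)\\
\times\prod_{r=1}^k\tau(i_{r+1}-i_r)\,\tau(j_{r-1}-j_r).
\end{multline}

\emph{A quadratic estimate.} Put $X^\pm=X\circ e^{\pm t}$. Lemma \ref{small}(b)
gives $\|X^\pm\|_1\lesssim\epsilon$, where the subscript is $\delta=1$. By (c),
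$X^\pm\circ e^{-|m|}$ has norm at most $\epsilon_1:=C\ell\epsilon$ on every
quadrant at every base point. For a row $p$ and scalars $|c_i|\le1$, set
\begin{equation}\label{quad}
G(j',j)=\tau(j-j')\sum_{i<p}c_i\,X^-(i,j')^*X^+(i,j)\,e^{-\mu([i,p]\times[j',j])}.
\end{equation}
We claim that $\|G\|\lesssim\ell\epsilon_1^2$. The diagonal of $G$ has norm at
most $\epsilon_1^2$. The set $\{j'<j\}$ is partitioned into blocks
$J_-\times J_+$, where $J_\pm$ are the two halves of a dyadic interval. With
$q'=\max J_-$, on such a block we have
\[
\mu([i,p]\times[j',j])=\mu([i,p]\times[j',q'])+\mu([i,p]\times[q',j]).
\]
So this block of $G$ equals $P_-^*\operatorname{diag}(c_i)P_+$, where each
$P_\pm$ is a submatrix of $X^\pm\circ e^{-|m|}$ within a quadrant at $(p,q')$.
Its norm is at most $\epsilon_1^2$. Blocks of the same size have disjoint rows
and columns, and there are $O(\ell)$ sizes. This proves the claim. Exchanging
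the roles of rows and columns, we get the same bound for
\begin{equation}\label{quad2}
G'(i,i')=\tau(i-i')\sum_{j\le q}c_j\,X^+(i,j)X^-(i',j)^*\,e^{-\mu([i',i]\times[j,q])}.
\end{equation}

\emph{The higher terms.} Fix a $1$-small rectangle $I\times J$, and take the
base point $p=\min I$, $q=\max J$. Multiply \eqref{paths} on $I\times J$ by
$e^{t-m}=e^{a(i_{k+1})+b(j_0)}$. By telescoping, this replaces each factor $X$
by $X^+e^{-m}$, and each factor $X^*$ by $(X^-)^*e^{m}$.

In a nonzero term, $i_1\le\dots\le i_{k+1}$ and $q\ge j_0\ge\dots\ge j_k$.
Sort the terms by the number $h\in\{0,\dots,k\}$ of row indices smaller than
$p$, and fix $h$. Group the factors as follows.
\begin{itemize}
\item For $r\le h$, pair the two factors in row $i_r$ and attach
$\tau(j_{r-1}-j_r)$. The exponent is
$m(i_r,j_r)-m(i_r,j_{r-1})=-\mu([i_r,p]\times[j_r,j_{r-1}])$, as in
\eqref{quad}.
\item For $r>h$, pair the two factors in column $j_r$ and attach
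$\tau(i_{r+1}-i_r)$. The exponent is
$m(i_r,j_r)-m(i_{r+1},j_r)=-\mu([i_r,i_{r+1}]\times[j_r,q])$, as in
\eqref{quad2}.
\item One factor is left, at the position $(i_{h+1},j_h)$. Since
$i_{h+1}\ge p$ and $j_h\le q$, it equals $X^+e^{-|m|}$.
\end{itemize}
There remain $k$ unattached factors $\tau$. By the $L^1$ bound for the
Dirichlet kernel, $\tau(n)=\int e^{\ii n\alpha}\,d\rho(\alpha)$ for $|n|<N$,
where the measure $\rho$ has total variation $\lesssim\ell$. Insert this
formula $k$ times. For fixed values of the integration variables, each index
just acquires a phase. The sum is then a product of $k-h$ compressions of
matrices \eqref{quad2}, one quadrant of $X^+\circ e^{-|m|}$, and $h$
compressions of matrices \eqref{quad}, together with diagonal unitaries.
Therefore
\[
\|(Z_k\circ e^{t-m})[I,J]\|\le(k+1)\,\epsilon_1\,(C\ell^2\epsilon_1^2)^k .
\]
For small $c$, the sum over $k\ge1$ is
$\lesssim\ell^2\epsilon_1^3\lesssim\ell^5\epsilon^3$. Finally, multiply by
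$e^m$ and use Lemma \ref{small}(b).
\end{proof}

\begin{thm}\label{monge}
Let $t$ be a Monge matrix with at most $N$ rows and $N$ columns, whose positive
entries lie in $[1,\Lambda]$. For the pattern with forbidden set $\{t>0\}$,
\[
D(X)\lesssim\log^{5/2}(2N)\,\log^{3/2}(2\Lambda)\,\beta(X).
\]
\end{thm}
\begin{proof}
Choose a smooth $\phi$ supported in $(\frac12,2)$ with
$\sum_{k\in\Z}\phi(2^{-k}u)=1$ for $u>0$. Let $\delta$ run over
$1,2,4,\dots,2^{\lceil\log_2\Lambda\rceil}$, and let $n$ be the number of these
values. The matrices $X_\delta=X\circ\phi(t/\delta)$ add up to $X$ at the
forbidden positions. Define the seminorm
$\|X\|_\sharp=\max_\delta\|X_\delta\|_\delta$. It depends only on the forbidden
entries, and it vanishes only when they all do.

We first show that $\|X\|_\sharp\lesssim\beta(X)$. Split a $\delta$-small
rectangle into at most nine rectangles with $\mu\le\delta/8$. On each, use
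\eqref{gauge} at a corner, and sort rows and columns into bins by the integer
parts of $8a/\delta$ and $8b/\delta$. On the product of two bins, $t$ varies by
at most $3\delta/8$. So such a block is entirely forbidden if it meets
$\{\delta/2\le t\le2\delta\}$. The blocks that meet this set lie on a bounded
number of block antidiagonals, so the part of $X$ on them has norm
$\lesssim\beta(X)$. Now apply Lemma \ref{small}(b) to $\phi$.

Next let $\|X\|_\sharp\le\epsilon:=c\ell^{-5/2}n^{-1/2}$. Apply Lemma
\ref{layer} to each $X_\delta$, obtaining a contraction $Z_\delta$. Let
$\delta'=r\delta$ be any of our scales. Then
$\phi(t/\delta')=e^{t/\delta}g(t/\delta')$ with $g(u)=\phi(u)e^{-ru}$. Parts
(a) and (b) of Lemma \ref{small} give
\[
\|(Z_\delta-X_\delta)\circ\phi(t/\delta')\|_{\delta'}
\lesssim(1+r)^4e^{-r/2}\,\ell^5\epsilon^3\lesssim\ell^5\epsilon^3 .
\]
Hence $Z=\sum_\delta Z_\delta$ satisfies $\|Z\|\le n$ and
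$\|X-Z\|_\sharp\le Cn\ell^5\epsilon^3\le\epsilon/2$, if $c$ is small. Repeat
with $2(X-Z)$ in place of $X$, and so on. Summing the geometric series gives a
completion of $X$ of norm at most $2n$. By homogeneity,
$D(X)\le2n\epsilon^{-1}\|X\|_\sharp$ for every $X$.
\end{proof}

We can now pass to the lattice.

\begin{thm}\label{plane}
Let $R\ge2$, and let $\Omega\subset\R^2$ be convex with diameter at most $2R$.
For matrices on sites of $\Z^2$, allow the position $(x,y)$ when
$x-y\in\Omega$. Then
\[
D(X)\le C\log^4R\;\beta(X).
\]
In particular, $\kappa_2(R)\le C\log^4R$.
\end{thm}
\begin{proof}
We may assume that $P=\operatorname{conv}(\Omega\cap\Z^2)$ is nonempty. Its
edges are lattice vectors of length at most $2R$, so lattice points outside $P$
are at distance at least $1/(2R)$ from it. By John's theorem, an affine map
$\mathcal A$ takes the closed $1/(4R)$-neighborhood of $P$ to a convex body
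$\Omega'$ lying between the discs of radii $1$ and $2$ about the origin. The
linear part $\mathcal A_0$ satisfies $\|\mathcal A_0^{-1}\|\le2R$.

Move the rows by $\mathcal A$ and the columns by $\mathcal A_0$. In the new
coordinates, $(x,y)$ is allowed if $x-y\in\Omega'$. Otherwise $x-y$ is at
distance at least $1/(8R^2)$ from $\Omega'$.

Tile the plane by squares of side $1/100$. Each contains $O(R^2)$ rows and
columns. Lemma \ref{far} handles the blocks $Q\times Q'$ for which $Q-Q'$
misses $\Omega'$. The others lie on a bounded number of block diagonals, so it
suffices to complete one such block. If $Q-Q'\subset\Omega'$, use zero.

Otherwise $Q-Q'$ contains a boundary point of $\Omega'$. Rotate the coordinates
so that this point lies on the positive vertical axis. Let $G$ be the concave
function on $[-1,1]$ whose graph bounds $\Omega'$ from above. On our block, the
forbidden positions are those where
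\[
t(x,y)=8R^2\bigl(x_2-y_2-G(x_1-y_1)\bigr)>0.
\]
Order the rows by $x_1$ and the columns by $y_1$. Concavity of $G$ makes $t$ a
Monge matrix, and its positive entries lie in $[1,24R^2]$. Theorem \ref{monge}
applies.
\end{proof}

\section{Lower bounds}
We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace
norms. If $Y$ vanishes at all allowed positions, then $\operatorname{tr}(Y^*Z)$
is the same for every completion $Z$ of $X$. Hence
\begin{equation}\label{dual}
D(X)\ge|\operatorname{tr}(Y^*X)|/\|Y\|_{\rm tr}.
\end{equation}
Our examples will be rectangular, and are made square by padding with zeros.
They use half-spaces, which large balls can imitate.

\begin{lem}\label{place}
Let $d\in\{2,4\}$ and $L\ge40$. For $1\le j\le M$, let $e_j\in\R^d$ be a unit
vector and let $|b_j|\le10$. If $R\ge L^2$ and $R^{(d-1)/2}\ge CM$, then there
are distinct sites $y_j\in\Z^d$ such that
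\[
|m-y_j|-R=e_j\cdot m-Lb_j+O(1)\qquad\text{whenever }|m|\le10L.
\]
\end{lem}
\begin{proof}
Consider $y=(Lb_j-R)e_j+v$ with $v\perp e_j$ and $|v|\le\sqrt R$. The component
of $m-y$ along $e_j$ is $R+e_j\cdot m-Lb_j\ge R/2$, and the orthogonal
component is $O(\sqrt R)$. So the estimate holds for $y$, and for every site
within $\sqrt d$ of such a $y$. There are at least $cR^{(d-1)/2}$ of these
sites, so we can choose the $y_j$ one after another.
\end{proof}

\begin{thm}\label{four}
For $d\ge4$ and $R\ge2$, we have $\kappa_d(R)\ge cR^{1/32}$.
\end{thm}
\begin{proof}
Since $\Z^4\subset\Z^d$ and $\kappa_d\ge1$, we may take $d=4$ and $R$ large.
Write $z=(s,x)\in\R\times\R^3$. Let $n=k^2$ be a large perfect square. Put
\[
\omega(\alpha)=(\alpha,\sqrt{1-|\alpha|^2}),\qquad
\Theta=\{\omega(\alpha):\alpha\in n^{-1}\Z^2\cap[-\tfrac14,\tfrac14]^2\},\qquad
u_\omega(z)=s-\omega\cdot x.
\]
A column is a triple $(\omega,b,\eta)$, where $\omega\in\Theta$,
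$b\in n^{-1}\Z\cap[-\frac14,\frac14]$, and $\eta$ is one of $n$ equally spaced
unit vectors in the plane $\omega^\perp$. There are $M\approx n^4$ columns.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $|z|\le1$ and
supported in $|z|<2$. Fix a nonzero smooth $\psi$ supported in $(1,2)$. Let
$\Phi:\mathbb C^M\to L^2(\R^4)$ have the columns
\[
\varphi_{\omega,b,\eta}(z)=\sqrt n\,\chi(z)\,
\psi\bigl(n(u_\omega(z)-b)\bigr)\,e^{\ii n\eta\cdot x}.
\]
Each column has norm $\approx1$. We show that $\Phi$ has small trace norm, that
its forbidden submatrices have small norm, and then pass to the lattice.

\emph{Step 1: $\|\Phi\|_{\rm tr}\lesssim n^{7/2}$.} Regard the columns as
functions on the torus $(\R/2\pi\Z)^4$, and put
\[
P=n^{-1}(\partial_s^2-\Delta_x-n^2),\qquad W=(1-n^{-2}\Delta_z)(1+\ii P).
\]
Since $\omega$ and $\eta$ are orthonormal, $P$ annihilates
$g(u_\omega)e^{\ii n\eta\cdot x}$ for every $g$. So every term of $P\varphi$
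contains a derivative of $\chi$. Any other derivative costs a factor $O(n)$,
and thus $\|W\varphi\|\lesssim1$. Hence $\|W\Phi\|_F\lesssim n^2$.

At the frequency $(\lambda,\xi)\in\Z\times\Z^3$, the symbol of $P$ is real and
has modulus at least $\bigl||\xi|-\rho_\lambda\bigr|$, where
$\rho_\lambda=\sqrt{n^2+\lambda^2}$. The shell $r\le|\xi|<r+1$ contains
$O(1+r^2)$ lattice points. Consequently
\[
\|W^{-1}\|_F^2\le\sum_\lambda\frac1{1+\lambda^2/n^2}
\sum_\xi\frac1{(1+|\xi|^2/n^2)\bigl(1+(|\xi|-\rho_\lambda)^2\bigr)}
\lesssim n\cdot n^2 .
\]
Now use $\|\Phi\|_{\rm tr}\le\|W^{-1}\|_F\|W\Phi\|_F$.

\emph{Step 2: the restricted estimate.} For a set $B$ of columns, let
\[
A=\{z:|z|\le3,\ u_\omega(z)\ge b-1/n\text{ for all }(\omega,b,\eta)\in B\}.
\]
We claim that, for every coefficient vector $f$ supported on $B$,
\begin{equation}\label{restr}
\|1_A\Phi f\|^2\lesssim n^{5/6}\|f\|^2 .
\end{equation}
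Assume that $A$ is nonempty. Let $f_\omega$ be the part of $f$ with direction
$\omega$, and put $F_\omega=1_A\Phi f_\omega$. The function
$h(v)=\max_{z\in A}(v\cdot x-s)$ is $3$-Lipschitz. If $(\omega,b,\eta)\in B$,
then $b-1/n\le-h(\omega)$. So $F_\omega$ is supported in the cap
\[
A_\omega=\{z\in A:-h(\omega)\le u_\omega(z)\le-h(\omega)+3/n\}.
\]
Let $\pi_\omega(z)$ be the orthogonal projection of $x$ onto $\omega^\perp$,
and let $d_\omega$ be the diameter of $\pi_\omega(A_\omega)$. We need three
estimates.

\emph{(i) Most caps are narrow.} Let $e$ be a coordinate vector of $\R^2$, and
put $\omega_\pm=\omega(\alpha\pm e/k)=\omega\pm k^{-1}\partial_e\omega+O(1/n)$.
For $z,z'\in A_\omega$, test $h(\omega_+)$ at $z$ and $h(\omega_-)$ at $z'$,
and then exchange $z$ and $z'$. This gives
\[
|\partial_e\omega\cdot(x-x')|\le
k\bigl(h(\omega_+)+h(\omega_-)-2h(\omega)\bigr)+C/k .
\]
Sum the second differences along a grid line parallel to $e$. They telescope to
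$2k$ first differences, each $O(1/k)$. So the right side sums to $O(k)$ on each
of the $O(n)$ lines. The two vectors $\partial_e\omega$ form a uniformly well
conditioned basis of $\omega^\perp$. Hence
\begin{equation}\label{caps}
\sum_{\omega\in\Theta}d_\omega\lesssim n^{3/2}.
\end{equation}

\emph{(ii) Distant directions.} On a disc of radius $\rho\le6$ in
$\omega^\perp$,
\[
\int\Bigl|\sum_\eta c_\eta e^{\ii n\eta\cdot p}\Bigr|^2dp
\lesssim\rho\sum_\eta|c_\eta|^2 .
\]
To see this, majorize the disc by a nonnegative function whose Fourier
transform is $O(\rho^2)$ and is supported in a disc of radius $C/\rho$. Each
point $n\eta$ has $O(1+1/\rho)$ others within that distance, so Schur's test
applies.

Let $\theta=|\omega-\omega'|>0$. On the fiber $x=p+r\omega$ of $\pi_\omega$,
the map $(s,r)\mapsto(u_\omega,u_{\omega'})$ has Jacobian
$1-\omega\cdot\omega'=\theta^2/2$. So the fiber meets
$A_\omega\cap A_{\omega'}$ in a set of area $O(n^{-2}\theta^{-2})$. For fixed
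$\omega$, different values of $b$ give disjoint supports. Therefore
\[
\int_{A_\omega\cap A_{\omega'}}|F_\omega|^2
\lesssim\frac{d_\omega}{n\theta^2}\|f_\omega\|^2,
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{distant}
|\langle F_\omega,F_{\omega'}\rangle|\lesssim
\frac{\sqrt{d_\omega d_{\omega'}}}{n\theta^2}\,\|f_\omega\|\,\|f_{\omega'}\| .
\end{equation}

\emph{(iii) Nearby directions.} Put $\theta_0=n^{-1/6}$, and let
$Q\subset\Theta$ correspond to a square of side $\theta_0$ in the variable
$\alpha$. We show that
\begin{equation}\label{nearby}
\Bigl\|\sum_{\omega\in Q}F_\omega\Bigr\|^2
\lesssim n\theta_0\sum_{\omega\in Q}\|f_\omega\|^2 .
\end{equation}
The left side can only increase if we replace $1_A\chi$ by a fixed Schwartz
function of modulus at least $1$ on $|z|\le2$. Choose one with Fourier support
in the unit ball. The terms with given $(\omega,\eta)$ then add up to a
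function of squared norm $\lesssim\sum_b|f_{\omega,b,\eta}|^2$. Its Fourier
transform is supported within distance $1$ of the line
$\{(\lambda,n\eta-\lambda\omega):\lambda\in\R\}$. By Plancherel's theorem, it
suffices to show that a point $(\lambda,\xi)$ lies in $O(n\theta_0)$ of these
tubes.

If it lies in the tube of $(\omega,\eta)$, then $\xi=n\eta-\lambda\omega+O(1)$.
So the angle between $\omega$ and $\xi$ equals the polar angle of the planar
vector $(-\lambda,n)$, up to $O(1/n)$. This confines $\omega$ to the
$O(1/n)$-neighborhood of a fixed circle, which contains $O(n\theta_0)$ points
of $Q$. Each $\omega$ leaves $O(1)$ choices of $\eta$. This proves
\eqref{nearby}.

Now partition $\Theta$ into such sets $Q$. Use \eqref{nearby} for pairs of
equal or touching squares, and \eqref{distant} with \eqref{caps} for all other
pairs. We obtain
\[
\Bigl\|\sum_\omega F_\omega\Bigr\|^2\lesssim
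\Bigl(n\theta_0+\frac{n^{3/2}}{n\theta_0^2}\Bigr)\|f\|^2
=2n^{5/6}\|f\|^2,
\]
which is \eqref{restr}.

\emph{Step 3: the lattice.} Put $L=C_0n$, where $C_0$ is a large constant. The
rows are the sites $m\in\Z^4$ whose cells $L^{-1}(m+[0,1)^4)$ meet $|z|\le2$.
Let $X(m,j)$ be the inner product of the column $\varphi_j$ with the normalized
indicator of that cell. Since $\|\nabla\varphi_j\|\lesssim n\|\varphi_j\|$,
the Poincar\'e inequality gives
$\|X\|_F^2\ge\frac12\|\Phi\|_F^2\approx n^4$. Also
$\|X\|_{\rm tr}\le\|\Phi\|_{\rm tr}$.

Suppose that $R\ge Cn^{8/3}$. By Lemma \ref{place}, we can place the columns
$j=(\omega,b,\eta)$ at distinct sites $y_j$ so that
\[
|m-y_j|-R=L\bigl(u_\omega(z)-b\bigr)/\sqrt2+O(1)
\]
for all $z$ in the cell of $m$. The error bound does not depend on $C_0$, so
for large $C_0$ we can draw two conclusions.

First, a nonzero entry of $X$ has $u_\omega-b\ge1/n$ somewhere in its cell, so
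it is forbidden. Thus \eqref{dual} with $Y=X$ gives $D(X)\ge cn^{1/2}$. Second,
a forbidden entry has $u_\omega-b\ge-1/n$ throughout its cell. Thus
\eqref{restr} gives $\beta(X)\lesssim n^{5/12}$. Hence
$\kappa_4(R)\ge cn^{1/12}$, and we may take $n\approx R^{3/8}$.
\end{proof}

Some logarithmic loss is unavoidable in the plane as well.

\begin{prop}\label{disc}
For $R\ge2$, we have $\kappa_2(R)\ge c\log R$.
\end{prop}
\begin{proof}
Index rows and columns by words of length $n$ in the four letters
$(a,b)\in\{0,1\}^2$. Allow $(x,y)$ if, at the first place where the words
differ, $x$ has a letter $(a,0)$ and $y$ has the letter $(a,1)$ with the same
$a$.

We first realize this pattern in the disc. For a word
$x=((a_k,b_k))_{k=1}^n$, put $s_x=\sum a_k4^{-k}$ and
$h_x=\frac14\sum b_k16^{-k}$. With $\gamma=16^{-n}/20$, let
\[
t(x,y)=(s_x-s_y)^2+h_x-h_y+\gamma .
\]
Suppose that the first difference is at place $k$, and measure in units of
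$16^{-k}$. If the $a_k$ differ, then $(s_x-s_y)^2\ge4/9$ and
$|h_x-h_y|\le4/15$. If they agree, then $(s_x-s_y)^2\le1/9$ and
$|h_x-h_y|\ge7/30$. So $t\le-\gamma$ at the allowed positions, and
$t\ge\gamma$ at the others. For fixed $y$, the function $t$ is affine in
$z_x=(s_x,s_x^2+h_x)$, with gradient of length between $1$ and $2$. Take
$L=C16^n$, and put the row $x$ at a site nearest to $Lz_x$. These sites are
distinct. Lemma \ref{place} now realizes the pattern whenever $R\ge C256^n$.

Order the letters lexicographically, and define the projections
\[
\Pi=\frac12\begin{pmatrix}I&H\\H&I\end{pmatrix},\qquad
H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad
\Pi_k=I_4^{\otimes k}\otimes\Pi^{\otimes(n-k)} .
\]
Then $\Pi_0\le\dots\le\Pi_n=I$, and $\Pi_0$ vanishes at the allowed positions.
For $X=\sum_{k=0}^{n-1}\Pi_k$, formula \eqref{dual} with $Y=\Pi_0$ gives
$D(X)\ge n$.

Let $A\times B$ be forbidden. Call a prefix \emph{mixed} if it occurs both in
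$A$ and in $B$. Let $S_k$ be the coordinate projection onto the words whose
prefix of length $k$ is mixed. For each $a$, at most one of the prefixes
$w(a,0)$, $w(a,1)$ is mixed. The corresponding principal submatrix of $\Pi$ has
norm at most $\rho^2:=(1+2^{-1/2})/2<1$. Hence $\|S_{k+1}g\|\le\rho\|S_kg\|$
for $g$ in the range of $\Pi_k$, and $\|S_k\Pi_j\|\le\rho^{k-j}$ for $j\le k$.
With $\Pi_{-1}=0$, it follows for every $g$ that
\[
\sum_k\|S_k\Pi_kg\|^2\le
\sum_k\Bigl(\sum_{j\le k}\rho^{k-j}\|(\Pi_j-\Pi_{j-1})g\|\Bigr)^2
\le\frac{\|g\|^2}{(1-\rho)^2}.
\]
If $f$ and $g$ are supported on $A$ and $B$, then
$\langle\Pi_kg,f\rangle=\langle S_k\Pi_kg,S_k\Pi_kf\rangle$. So
$\beta(X)\le(1-\rho)^{-2}$. Take $n\approx\log R$.
\end{proof}

We can now answer the question about the inverse.

\begin{cor}\label{inverse}
Let $R\ge2$.
\begin{enumerate}
\item[(a)] Let $K$ be invertible on sites of $\Z^2$, and put
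$\eta=C\log^4R\,\|K\|^2\nu(K^{-1})$. Some banded $K_0$ satisfies
$\|K-K_0\|\le\eta$. If $\eta\|K^{-1}\|\le\frac12$, then $K_0$ is invertible and
$\|K^{-1}-K_0^{-1}\|\le2\eta\|K^{-1}\|^2$.
\item[(b)] For $d\ge4$ there is a Hermitian $K$ on sites of $\Z^d$, with
spectrum in $[\frac12,\frac32]$, such that $\nu(K^{-1})\le CR^{-1/32}$ and yet
$\|K^{-1}-K_0^{-1}\|\ge\frac1{12}$ for every invertible banded $K_0$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from \eqref{defect}, Theorem \ref{plane} and the Neumann
series.

For (b), replace the matrix of Theorem \ref{four} by an optimal completion, and
normalize it. We get $\|X\|=D(X)=1$ and $\beta(X)\lesssim R^{-1/32}$. Write
$X=H_1+\ii H_2$ with $H_1,H_2$ Hermitian. One of them, say $H$, has
$D(H)\ge\frac12$. Also $\|H\|\le1$ and $\beta(H)\le\beta(X)$. Put $K=I+H/2$.
Then \eqref{defect} bounds $\nu(K^{-1})$, and $D(K)\ge\frac14$. If
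$\|K^{-1}-K_0^{-1}\|\le\frac1{12}$, the Neumann series would give
$\|K-K_0\|\le\frac3{14}<\frac14$.
\end{proof}

\section{Extension to Infinite Dimensions}
Theorem \ref{plane} involves neither the number of sites nor the dimension of
the space at each site. It therefore holds for bounded operators on the whole
lattice: complete the finite sections, and take a weak cluster point.

This leads to a statement about function spaces. An operator $S$ on $L^2(\R^d)$
has \emph{propagation at most $r$} if $1_AS1_B=0$ whenever
$\operatorname{dist}(A,B)>r$.

\begin{cor}
Consider bounded operators $T$ on $L^2(\R^d)$ such that
$\|1_AT1_B\|\le\epsilon$ whenever $\operatorname{dist}(A,B)>1$.
\begin{enumerate}
\item[(a)] If $d=2$ and $0<h\le\frac12$, every such $T$ is within
$C\epsilon\log^4(1/h)$ of an operator of propagation at most $1+h$.
\item[(b)] If $d\ge4$ and $h>0$ is sufficiently small, some such $T$ is at
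distance at least $c\epsilon h^{-1/64}$ from every operator of propagation at
most $1+h$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Divide the plane into squares of side $h/4$. Allow a pair of squares if
their centers are within $1+h/2$. Forbidden pairs are at distance greater than
$1$, and the points of an allowed pair are within $1+h$ of each other. Apply
Theorem \ref{plane} with operator entries.

(b) Choose $R\approx h^{-1/2}$ with $R^2$ an integer and $hR^2$ small. Place
the site $x$ at $x/\sqrt{R^2+1/2}$. Squared lattice distances are integers, so
allowed pairs are now at distance less than $1-4h$, and forbidden pairs are at
distance more than $1+4h$. Identify each basis vector with the normalized
indicator of the ball of radius $h$ about its site. The matrix $X$ of Theorem
\ref{four}, scaled so that $\beta(X)=\epsilon$, becomes an operator $T$ of the
required kind. Every operator of propagation at most $1+h$ compresses to a
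banded matrix, so its distance from $T$ is at least $D(X)$.
\end{proof}

\section{Open Question}
In dimension three our results give only $c\log R\le\kappa_3(R)\le CR^3$. The
proof of Theorem \ref{four} uses the quadric $|\xi|^2-\lambda^2=n^2$, which
contains no plane but has a circle of lines through each point. No surface in
$\R^3$ behaves this way. Together with the Kakeya estimates of Wang and Zahl
\cite{WZ}, this suggests that $\kappa_3(R)$ may grow more slowly than every
power of $R$, but we have no proof. We also do not know the best exponents in
Theorems \ref{plane} and \ref{four}.

\section{Conclusion}
For a well conditioned matrix on the planar lattice, the approximate rank
conditions of the Nullity Theorem can all be explained by one nearby matrix of
the same bandwidth. The cost is a power of the logarithm of the bandwidth,
whatever the size of the matrix. For Euclidean bands in dimension four or more,
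all the rank conditions can hold up to a negative power of the bandwidth while
no such matrix is near.

\end{document}
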